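\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{Stable linear splitting of dissipative systems:\\
Without transposes the optimal cost exponent is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the sum of a fixed number $d\ge2$ of dissipative matrices which need not commute. We consider linear schemes with fixed coefficients that solve shifted systems with one summand at a time. They must be stable for all dissipative summands, and accurate to $\eps$ for summands of norm at most one. The Peaceman--Rachford and Strang methods have cost proportional to $\eps^{-1/2}$. We show that the optimal exponent is $1/4$. A contractive iteration, given in closed form up to one scaling factor, reproduces an implicit midpoint step for $A$ with $O(\eps^{-1/4})$ solves. It yields $e^A$ with $O(\eps^{-1/4}\log^3(1/\eps))$ solves. Conversely, both tasks need $\Omega(\eps^{-1/4})$ solves, even if stability only means spectral radius at most one for $2\times2$ summands. If solves with the conjugate transposed summands are admitted as well, $O(\log^2(1/\eps))$ solves suffice for $e^A$, and contractive methods of every order exist.
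\end{abstract}

\section{Introduction}
The initial value problem
\begin{equation}\label{eq:ode}
 \frac{\mathrm d}{\mathrm dt}h(t)=Ah(t),\qquad h(0)=b,\qquad A=A_1+\dots+A_d\in\mathbb C^{n\times n},
\end{equation}
is the basic setting of alternating direction implicit (ADI) and splitting methods. Shifted linear systems with the parts $A_j$ are assumed to be cheap, whereas those with $A$ are not. We take every part to be dissipative, $A_j+A_j^\HH\preceq0$. This admits diffusion as well as transport and waves, with or without damping.

Our starting point is the work of Bertram and Fa\ss bender \cite{BF}. They approximate the Gramian $P(t)=\int_0^th(\tau)h(\tau)^\HH\,\mathrm d\tau$ by Runge--Kutta methods which preserve the invariant
\begin{equation}\label{eq:inv}
 AP+PA^\HH+bb^\HH=hh^\HH .
\end{equation}
They show that such a method with positive weights is equivalent to a sequence of complex $1$-stage steps, and that these are the steps of the ADI iteration for the Lyapunov equation. In particular, ADI steps reproduce the Gauss methods of every order. In that setting the two directions $X\mapsto AX$ and $X\mapsto XA^\HH$ commute. We ask how much accuracy an unconditionally stable scheme can obtain from a given number of solves when the directions do not commute.

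We first recall what is known, and refer to \cite{BCM} for a survey. The methods of Peaceman and Rachford \cite{PR} and of Strang \cite{Strang} have order two, so accuracy $\eps$ takes about $\eps^{-1/2}$ steps. Order two is maximal for products of exponentials with positive time steps, and for positive combinations of such products \cite{Sheng,Suzuki,GK}. Complex time steps give higher orders \cite{CCDV,HO}, in fact all orders \cite{BBM}. However, a complex time step is not contractive for general skew-Hermitian parts. Modified splittings require commutators of the parts, see \cite{BT}. Extrapolation \cite{GyK} uses negative weights and gives up the stability bound one. We know of no published scheme that is stable for all dissipative parts and improves on the cost $\eps^{-1/2}$.

In this paper we determine the optimal exponent. We consider linear schemes with fixed coefficients that apply functions of one part at a time. Stability is required for all dissipative parts. The error is measured for dissipative parts of norm at most one. For fixed $d\ge2$ we prove the following.
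\begin{enumerate}
\item A contractive scheme with $dM$ shifted solves approximates the $1$-stage step $(I+A)(I-A)^{-1}$ with error $O(M^{-4})$. As a consequence, $e^A$ has a contractive approximation of accuracy $\eps$ with $O(\eps^{-1/4}\log^3(1/\eps))$ solves (Theorems~\ref{thm:inv}, \ref{thm:err} and \ref{thm:exp}).
\item For either target, every stable scheme with $m$ solves has error at least a constant times $m^{-4}$. This holds for arbitrary complex coefficients and linear combinations, and also if exact exponentials of the parts are used (Theorem~\ref{thm:low}).
\item If solves with the $A_j^\HH$ are allowed too, then $O(\log^2(1/\eps))$ solves give a contractive approximation of $e^A$, and every classical order is attainable (Theorem~\ref{thm:adj}).
\end{enumerate}
The first result does not provide a fourth order method in the classical sense. The coefficients depend on $M$, and the rate refers to increasing $M$ for a fixed time step.

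The construction replaces the rank-one residual in \eqref{eq:inv} by a residual with a few more columns. This leaves room for many small $1$-stage steps whose stage values all approximate the \emph{same} vector. The error of order $M^{-2}$ then becomes a telescoping sum and drops out. The scheme is an algebraically stable additive Runge--Kutta method in the sense of \cite{SG}. It treats the parts in parallel, as in the product space formulation of monotone splitting \cite{Spingarn}, and its analysis uses the familiar doubling of accuracy by duality \cite{GS}. The lower bound combines Bernstein's inequality with a quantitative form of the boundary rigidity of holomorphic maps, cf.\ \cite{BK}.

Section~\ref{sec:pre} collects facts on Gauss methods and defines the class of schemes. Section~\ref{sec:up} contains the construction and Section~\ref{sec:low} the lower bound. Transposed solves are treated in Section~\ref{sec:adj}, and Section~\ref{sec:con} concludes.

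\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and the spectral norm. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle X,Y\rangle=\tr(Y^\HH X)$. The imaginary unit is $\imath$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with absolute constants. We put
\[
 R(z)=\frac{1+z}{1-z}.
\]
A dissipative matrix $Z$ satisfies $\|e^Z\|\le1$, $\|R(Z)\|\le1$ and $\|(\zeta I-Z)^{-1}\|\le1/\Real\zeta$ for $\Real\zeta>0$.

\subsection{Gauss methods as products of $1$-stage steps}
The $s$-stage Gauss method has the stability function
\[
 R_s(z)=\frac{N_s(z)}{N_s(-z)}=e^z+O(z^{2s+1}),\qquad
 N_s(z)=\sum_{k=0}^sq_kz^k,\quad q_k=\frac{(2s-k)!}{k!\,(s-k)!}.
\]
Its poles $\zeta_l=\gamma_l+\imath\omega_l$, $l=1,\dots,s$, have positive real parts, see \cite[Chp.~IV]{HW}. Since $N_s$ is real and monic,
\begin{equation}\label{eq:fact}
 R_s(z)=\prod_{l=1}^s\frac{\overline{\zeta_l}+z}{\zeta_l-z}
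 =\prod_{l=1}^sR\Big(\frac{z-\imath\omega_l}{\gamma_l}\Big).
\end{equation}
This is the decomposition into $1$-stage steps from \cite{BF}. Only crude estimates are needed.

\begin{lem}\label{lem:pade}
We have $\gamma_l\ge2$ and $|\omega_l|\le s(s+1)$. If $Z$ is dissipative and $\|Z\|\le1$, then $\|R_s(Z)-e^Z\|\le4^{-s}$.
\end{lem}
\begin{proof}
The ratios $q_{k-1}/q_k=k(2s-k+1)/(s-k+1)$ are at most $s(s+1)$. The Enestr\"om--Kakeya theorem \cite{BE} gives $|\zeta_l|\le s(s+1)$.

The polynomial $N_s(-z)^2(R_s'-R_s)(z)$ has leading term $(-1)^{s+1}z^{2s}$ and a zero of order $2s$ at the origin. Hence
\begin{equation}\label{eq:defect}
 R_s'(z)-R_s(z)=(-1)^{s+1}z^{2s}/N_s(-z)^2 .
\end{equation}
For real $\omega$, equations \eqref{eq:fact} and \eqref{eq:defect} give
\[
 \sum_{l=1}^s\frac{2\gamma_l}{|\zeta_l-\imath\omega|^2}
 =\frac{R_s'(\imath\omega)}{R_s(\imath\omega)}
 =1-\frac{\omega^{2s}}{|N_s(\imath\omega)|^2}\le1 .
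\]
The choice $\omega=\omega_l$ shows $\gamma_l\ge2$. Thus $\|N_s(-tZ)^{-1}\|\le2^{-s}$ for $t\ge0$. The last claim follows from \eqref{eq:defect} and
$R_s(Z)-e^Z=\int_0^1e^{(1-t)Z}Z\,(R_s'-R_s)(tZ)\,\mathrm dt$.
\end{proof}

\subsection{Split schemes}
The time step is absorbed into the matrices. A \emph{split scheme of depth $m$} is a finite sum $F=F(A_1,\dots,A_d)$ of products
\[
 f_1(A_{j_1})f_2(A_{j_2})\cdots f_m(A_{j_m}).
\]
The scalar functions $f_i$ are holomorphic near the closed left half-plane and may be constant. The functions and indices may differ from product to product, but they do not depend on the matrices.

Any algorithm that forms fixed linear combinations of vectors and performs $m$ solves with matrices $\zeta I-A_j$, $\Real\zeta>0$ fixed, is a split scheme of depth $m$. The same holds if some solves are replaced by products with $A_j$ or $e^{\tau A_j}$, $\tau\in\mathbb C$. Variable substeps and any number of auxiliary vectors are allowed.

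We call $F$ \emph{stable} if its spectral radius is at most one for all dissipative $A_1,\dots,A_d$. We call it \emph{contractive} if even $\|F\|\le1$ holds for all of them. Neither notion restricts the norms of the parts. For a target $\Phi\in\{R,\exp\}$ the \emph{error} of $F$ is
\[
 \sup\big\{\|F(A_1,\dots,A_d)-\Phi(A)\| : n\ge1,\ A_j\in\mathbb C^{n\times n}\text{ dissipative},\ \|A_j\|\le1\big\}.
\]

\section{A contractive scheme with error $O(M^{-4})$}\label{sec:up}
We first approximate $R(A)$. The exponential will then follow from \eqref{eq:fact}.

\subsection{The iteration}
Let $M\ge4$. The coefficients come from a polygon inscribed in a semicircle, with edges that become short near both ends. Put
\[
 r_k=\varrho\sin^2\frac{\pi k}{M}\quad(0\le k\le M),\qquad
 L_k=r_{k-1}+r_k,\quad g_k=\tfrac12(r_k^2-r_{k-1}^2)\quad(1\le k\le M),
\]
and $\varphi_k=\sum_{i=1}^k2\arcsin(L_i/2)$. We choose $\varrho\in[2/M,\pi/M]$ such that $\varphi_M=\pi$. This is possible because $\sum_kL_k=\varrho M$ and $L\le2\arcsin(L/2)\le\pi L/2$ for $0\le L\le2$. Since $r_0=r_M=0$,
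\begin{equation}\label{eq:tele}
 g_1+\dots+g_M=0 .
\end{equation}

Let $\sigma_j\in\mathbb R^d$ have the entries $(d\delta_{ij}-1)/\sqrt d$, $i=1,\dots,d$. Then $\sigma_i^\TT\sigma_j=d\delta_{ij}-1$. Let $e$ be the first unit vector of $\mathbb R^{d+2}$, and define
\[
 p_{kj}=\begin{bmatrix}-\cos\varphi_k\\ \sin\varphi_k\\ (-1)^kr_k\sigma_j\end{bmatrix}\in\mathbb R^{d+2},
 \qquad a_{kj}=p_{kj}-p_{k-1,j}.
\]
For each $j$ these points lead from $p_{0j}=-e$ to $p_{Mj}=e$. The first two components of $a_{kj}$ form a chord of the unit circle. This chord has length $L_k$ and is orthogonal to its own midpoint. The remaining components are $(-1)^kL_k\sigma_j$. Therefore
\begin{equation}\label{eq:geom}
 a_{ki}^\TT a_{kj}=dL_k^2\,\delta_{ij},\qquad
 \tfrac12(p_{k-1,i}+p_{ki})^\TT a_{kj}=g_k(d\delta_{ij}-1).
\end{equation}
With $\psi_k=(\varphi_{k-1}+\varphi_k)/2\in(0,\pi)$ we obtain positive weights and shifts
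\begin{equation}\label{eq:weights}
 \beta_k=e^\TT a_{kj}=L_k\sin\psi_k,\qquad \mu_k=\frac{dL_k^2}{2\beta_k}.
\end{equation}

The iteration is stated in Algorithm~\ref{alg}. Its coefficients are real. The $d$ solves of a sweep are independent, and $A_jy_{kj}$ can be recovered from step~3 without a multiplication.

\begin{algorithm}[ht]
\caption{Split approximation $F_Mb$ of $(I+A)(I-A)^{-1}b$}\label{alg}
\begin{algorithmic}[1]
\State initialize $W_0=be^\TT\in\mathbb C^{n\times(d+2)}$
\For{$k=1,\dots,M$}
\State solve $(I-\mu_kA_j)\,y_{kj}=\beta_k^{-1}W_{k-1}a_{kj}$ for $j=1,\dots,d$
\State update $W_k=W_{k-1}+\sum_{j=1}^dA_jy_{kj}a_{kj}^\TT$
\EndFor
\State return $F_Mb=W_Me$
\end{algorithmic}
\end{algorithm}

\subsection{The algebraic invariant}
By the orthogonality in \eqref{eq:geom} and the choice of $\mu_k$, steps 3 and 4 imply
\begin{equation}\label{eq:mid}
 \tfrac12(W_{k-1}+W_k)\,a_{kj}=\beta_ky_{kj}.
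\end{equation}
This yields a split counterpart of \eqref{eq:inv}.

\begin{thm}\label{thm:inv}
Let $A_1,\dots,A_d$ be dissipative and put $P_j=\sum_{k=1}^M\beta_ky_{kj}y_{kj}^\HH$. Then
\[
 \sum_{j=1}^d(A_jP_j+P_jA_j^\HH)+bb^\HH=W_MW_M^\HH .
\]
The linear map $Q_k\colon W_{k-1}\mapsto W_k$ of each sweep is a contraction in the Frobenius norm. In particular, $F_M$ is a contractive split scheme with $dM$ solves.
\end{thm}
\begin{proof}
For arbitrary $W_{k-1}$, step 4 and \eqref{eq:mid} give
\begin{align*}
 W_kW_k^\HH-W_{k-1}W_{k-1}^\HH
 &=\tfrac12(W_k-W_{k-1})(W_k+W_{k-1})^\HH+\tfrac12(W_k+W_{k-1})(W_k-W_{k-1})^\HH\\
 &=\beta_k\sum_{j=1}^d\big(A_jy_{kj}y_{kj}^\HH+y_{kj}y_{kj}^\HH A_j^\HH\big).
\end{align*}
Summation over $k$ proves the identity. The trace of the last expression is nonpositive, so $Q_k$ is a contraction. Finally, $\|F_Mb\|\le\|W_M\|_F\le\|W_0\|_F=\|b\|$.
\end{proof}

\begin{rem}
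Regard Algorithm~\ref{alg} as a diagonally implicit Runge--Kutta method with $dM$ stages and tableau $(\Lambda,\beta)$. Then $\diag(\beta)\Lambda+\Lambda^\TT\diag(\beta)-\beta\beta^\TT$ is the Gram matrix of the vectors $a_{kj}-\beta_ke$. The methods selected in \cite{BF} are those for which this matrix vanishes. Here it is positive semidefinite of rank at most $d+1$.
\end{rem}

\subsection{The error}\label{sec:err}
The error is governed by the two sums
\[
 \Gamma=\sum_{k=1}^M\frac{|g_k|L_k}{\beta_k},\qquad \Delta=\sum_{k=1}^M\frac{g_k^2}{\beta_k}.
\]
Their terms are invariant under $k\mapsto M+1-k$, because $r_{M-k}=r_k$ and $\varphi_{M-k}=\pi-\varphi_k$. So let $1\le k\le(M+1)/2$. Then $\pi k/M\le5\pi/8$, which gives
\[
 L_k\asymp k^2/M^3,\qquad \varphi_k\asymp k^3/M^3 .
\]
As $\varphi_k/2\le\psi_k\le\min\{\varphi_k,\pi/2\}$, we also have $\sin\psi_k\asymp k^3/M^3$. Moreover,
\[
 |r_k-r_{k-1}|=\varrho\,\sin\frac\pi M\,\Big|\sin\frac{(2k-1)\pi}M\Big|\lesssim\frac k{M^3},
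 \qquad |g_k|=\tfrac12L_k|r_k-r_{k-1}|\lesssim\frac{k^3}{M^6}.
\]
By \eqref{eq:weights}, the $k$th terms of $\Gamma$ and $\Delta$ are $\lesssim M^{-3}$ and $\lesssim kM^{-6}$, respectively. Hence
\begin{equation}\label{eq:sums}
 \Gamma\lesssim M^{-2},\qquad \Delta\lesssim M^{-4}.
\end{equation}

Put $D_j=dA_j-A$. For $b,c\in\mathbb C^n$ let $y=(I-A)^{-1}b$ and $\tilde y=(I-A^\HH)^{-1}c$, and define
\[
 u_1=\Big(\sum_j\|D_jy\|^2\Big)^{1/2},\quad
 u_2=\Big(\sum_j\|A_jD_jy\|^2\Big)^{1/2},\quad
 \tilde u_2=\Big(\sum_j\|A_j^\HH D_j^\HH\tilde y\|^2\Big)^{1/2}.
\]

\begin{thm}\label{thm:err}
Let $A_1,\dots,A_d$ be dissipative and $M\ge4$. Then
\begin{align}
 \|(F_M-R(A))b\|&\lesssim M^{-2}\sqrt d\,u_2,\label{eq:one}\\
 |c^\HH(F_M-R(A))b|&\lesssim M^{-4}(u_1+d\,u_2)\,\tilde u_2.\label{eq:two}
\end{align}
If $\|A_j\|\le\nu$ and $\|D_j\|\le\kappa$ for all $j$, then
\begin{equation}\label{eq:norm}
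 \|F_M-R(A)\|\lesssim d(1+d\nu)\,\nu\kappa^2M^{-4}.
\end{equation}
\end{thm}

The norms of the parts do not occur in \eqref{eq:one} and \eqref{eq:two}. Thus the rate $M^{-4}$ also holds for outputs of stiff problems, provided $u_1$, $u_2$ and $\tilde u_2$ remain bounded.

\begin{proof}
For a sequence $X_k$ we write $X_{k-1/2}=(X_{k-1}+X_k)/2$. We compare $W_k$ with
\[
 \widehat W_k=ye^\TT+\sum_{j=1}^dA_jy\,p_{kj}^\TT .
\]
Its end values are $\widehat W_0=(y-Ay)e^\TT=W_0$ and $\widehat W_M=(y+Ay)e^\TT=R(A)be^\TT$. By \eqref{eq:geom},
\[
 \widehat W_k-\widehat W_{k-1}=\sum_jA_jy\,a_{kj}^\TT,\qquad
 \widehat W_{k-1/2}\,a_{kj}=\beta_ky+g_kD_jy .
\]
Let $E_k=W_k-\widehat W_k$ and $x_{kj}=y_{kj}-y$. Subtraction from step 4 and from \eqref{eq:mid} gives $E_0=0$ and
\begin{equation}\label{eq:E}
 E_k-E_{k-1}=\sum_jA_jx_{kj}a_{kj}^\TT,\qquad
 E_{k-1/2}\,a_{kj}=\beta_kx_{kj}-g_kD_jy .
\end{equation}
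Inserting the first relation into the second, we find
\begin{equation}\label{eq:x}
 \beta_k(I-\mu_kA_j)x_{kj}=E_{k-1}a_{kj}+g_kD_jy .
\end{equation}
Consequently,
\[
 E_k=Q_k(E_{k-1})+\frac{g_k}{\beta_k}\sum_j(I-\mu_kA_j)^{-1}A_jD_jy\;a_{kj}^\TT .
\]
The map $Q_k$ and the resolvents are contractions. For fixed $k$ the $a_{kj}$ are orthogonal and have length $\sqrt d\,L_k$. It follows that
\begin{equation}\label{eq:Ebound}
 \|E_k\|_F\le\sqrt d\,\Gamma u_2\qquad(0\le k\le M).
\end{equation}
Together with \eqref{eq:sums} this proves \eqref{eq:one}. From \eqref{eq:x} and \eqref{eq:Ebound} we also obtain
\begin{equation}\label{eq:xbound}
 \Big(\sum_j\|x_{kj}\|^2\Big)^{1/2}\le\frac{dL_k\Gamma u_2+|g_k|u_1}{\beta_k}.
\end{equation}

Next we introduce the dual sequence
\[
 \widetilde W_k=\tilde ye^\TT-\sum_{j=1}^dA_j^\HH\tilde y\,p_{kj}^\TT .
\]
It satisfies $\widetilde W_M=ce^\TT$ and, again by \eqref{eq:geom},
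\[
 \widetilde W_k-\widetilde W_{k-1}=-\sum_jA_j^\HH\tilde y\,a_{kj}^\TT,\qquad
 \widetilde W_{k-1/2}\,a_{kj}=\beta_k\tilde y-g_kD_j^\HH\tilde y .
\]
The discrete product rule and \eqref{eq:E} yield
\begin{align*}
 \langle E_k,\widetilde W_k\rangle-\langle E_{k-1},\widetilde W_{k-1}\rangle
 &=\langle E_k-E_{k-1},\widetilde W_{k-1/2}\rangle+\langle E_{k-1/2},\widetilde W_k-\widetilde W_{k-1}\rangle\\
 &=\sum_j\Big(\tilde y^\HH(\beta_kI-g_kD_j)A_jx_{kj}-\tilde y^\HH A_j(\beta_kx_{kj}-g_kD_jy)\Big)\\
 &=g_k\sum_j\tilde y^\HH A_jD_jy-g_k\sum_j\tilde y^\HH D_jA_jx_{kj}.
\end{align*}
The first sum in the last line does not depend on $k$. By \eqref{eq:tele} it disappears when we sum over $k$. What remains is
\[
 c^\HH(F_M-R(A))b=\langle E_M,\widetilde W_M\rangle
 =-\sum_{k=1}^Mg_k\sum_{j=1}^d\tilde y^\HH D_jA_jx_{kj}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:xbound}, the modulus is at most $(d\Gamma^2u_2+\Delta u_1)\tilde u_2$. Now \eqref{eq:sums} gives \eqref{eq:two}.

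For unit vectors $b,c$ we have $\|y\|,\|\tilde y\|\le1$. Hence $u_1\le\sqrt d\,\kappa$ and $u_2,\tilde u_2\le\sqrt d\,\nu\kappa$, and \eqref{eq:norm} follows.
\end{proof}

\subsection{The exponential}
We now replace every factor in \eqref{eq:fact} by Algorithm~\ref{alg}.

\begin{thm}\label{thm:exp}
Let $d\ge2$ and $0<\eps\le1/2$. There are contractive split schemes of error at most $\eps$ which consist of shifted solves and linear combinations, with
\begin{itemize}
\item at most $C_d\,\eps^{-1/4}$ solves for the target $R$,
\item at most $C_d\,\eps^{-1/4}\log^3(1/\eps)$ solves for the target $\exp$.
\end{itemize}
The constant $C_d$ depends only on $d$.
\end{thm}
\begin{proof}
The first statement is \eqref{eq:norm} with $\nu=1$ and $\kappa=2d$.

For the second statement put $A_j^{(l)}=(A_j-\imath\omega_lI)/(d\gamma_l)$. These matrices are dissipative whenever the $A_j$ are, and their sum over $j$ is $(A/d-\imath\omega_lI)/\gamma_l$. By Theorem~\ref{thm:inv} the scheme
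\[
 F=\Big(\prod_{l=1}^sF_M\big(A_1^{(l)},\dots,A_d^{(l)}\big)\Big)^d
\]
is contractive. It uses $d^2sM$ solves.

Let $\|A_j\|\le1$. By Lemma~\ref{lem:pade}, $\|A_j^{(l)}\|\le s^2$. The corresponding differences $D_j^{(l)}=D_j/(d\gamma_l)$ have norm at most one. By \eqref{eq:norm}, each of the $ds$ factors of $F$ differs from the matching factor of $R_s(A/d)^d$ by $\lesssim d^2s^4M^{-4}$. All factors are contractions, so the errors add up. With Lemma~\ref{lem:pade} we get
\[
 \|F-e^A\|\lesssim d^3s^5M^{-4}+d\,4^{-s}.
\]
It suffices to take $s\asymp\log(d/\eps)$ and $M\asymp(d^3s^5/\eps)^{1/4}$. The number of solves is then $\lesssim d^{11/4}s^{9/4}\eps^{-1/4}$.
\end{proof}

For real data one may take the real part of the result. This increases neither the norm nor the error.

\begin{rem}
The same substitution applies to the Lyapunov equation $A\mathcal P+\mathcal PA^\HH+bb^\HH=0$. Let $1/\mu=\gamma+\imath\omega$ with $\gamma>0$. The ADI step in \cite{BF} updates the residual factor by
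\[
 h_+=\frac{\bar\mu}{\mu}\,R\Big(\frac{A-\imath\omega I}{\gamma}\Big)h
\]
and appends the column $(\bar\mu h+\mu h_+)/\sqrt{2\Real\mu}$ to the low rank factor. Suppose that $R$ is replaced by $F_M$ in every step. For fixed dissipative parts and a fixed finite list of shifts, the low rank factor changes by $O(M^{-4})$. The norm of $h$ is nonincreasing for every $M$.
\end{rem}

\section{The rate cannot be improved}\label{sec:low}
For the lower bound we assume much less than contractivity. We also allow a small violation of stability.

\begin{thm}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$, $\Phi\in\{R,\exp\}$ and $\eps,\delta\ge0$. Let $F$ be a split scheme of depth $m\ge1$ such that, for dissipative $2\times2$ parts,
\begin{itemize}
\item the spectral radius of $F$ is always at most $1+\delta$,
\item $\|F-\Phi(A)\|\le\eps$ whenever all parts have norm at most one.
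\end{itemize}
Then $\eps+\delta\ge c_0m^{-4}$.
\end{thm}

The test problem has an undamped mode in which the couplings of two parts cancel. Stability forces the scheme to keep this mode nearly undamped when the other mode is made very stiff. A scheme of small depth can do so only if its amplification factor for the stiff mode is close to that of the undamped mode. This is impossible for two different frequencies at once.

\begin{proof}
We set $A_3=\dots=A_d=0$ and write $F=F(A_1,A_2)$. The scheme $F/(1+\delta)$ satisfies the assumptions with $\delta$ replaced by $0$ and $\eps$ by $\eps+\delta$. So we may assume $\delta=0$. Put $T=5800\,m^2$ and suppose that
\begin{equation}\label{eq:contra}
 \eps\le\frac1{51200\,T^2}.
\end{equation}
We will derive a contradiction. Let $f$ be the scalar function with $F(tI,tI)=f(t)I$. Fix $\omega\in\{0,1/4\}$ and put $\zeta=\Phi(2\imath\omega)$, so that $|\zeta|=1$. For $\Real z<0$ consider the dissipative matrices
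\[
 A_1(z)=\imath\omega I+\begin{bmatrix}0&\frac14\\[2pt]-\frac14&z\end{bmatrix},\qquad
 A_2(z)=\imath\omega I+\begin{bmatrix}0&-\frac14\\[2pt]\frac14&z\end{bmatrix}.
\]
Their sum is $\diag(2\imath\omega,2\imath\omega+2z)$. Let $X(z)=I-F(A_1(z),A_2(z))/\zeta$.

\emph{Step 1: $\det X(z)$ stays small for large $z$.}
At $z_0=-1/2$ both parts have norm at most one. So $X(z_0)$ is within $\eps$ of $\diag(0,1-\Phi(2\imath\omega-1)/\zeta)$. For both targets $|\Phi(2\imath\omega-1)|\le1/2$. Hence $|\det X(z_0)|\le2\eps$ and $|\tr X(z_0)|\ge1/4$.

The function $G=\det X/\tr X$ is therefore meromorphic in the left half-plane, with $|G(z_0)|\le8\eps$. By stability the eigenvalues $x_1,x_2$ of $X(z)$ satisfy $|x_i-1|\le1$. If neither vanishes, then $\Real(1/G)=\Real(1/x_1+1/x_2)\ge1$. It follows that $G$ is bounded, hence holomorphic, and that $\Real G\ge0$. The Schwarz--Pick lemma for half-planes states that
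\[
 |G(z)-G(z_0)|\le\frac{|z-z_0|}{|z+z_0|}\,\big|G(z)+\overline{G(z_0)}\big| .
\]
This implies
\[
 |G(z)|\le\frac{|z+z_0|+|z-z_0|}{|z+z_0|-|z-z_0|}\,|G(z_0)|
 \le\frac{(2|z|+1)^2}{2|\Real z|}\,8\eps .
\]
We apply the estimate at
\[
 z_1=-\tfrac14(\eta+\eta^{-1}),\qquad \eta=\frac1{4(T+\imath\omega)} .
\]
Here $\Real z_1\le-T$ and $|z_1|\le T+1/2$. Since $|\tr X|\le4$, we obtain
\begin{equation}\label{eq:step1}
 |\det X(z_1)|\le256\,\eps T .
\end{equation}

\emph{Step 2: the scheme barely distinguishes the parts at $z_1$ from commuting ones.}
The matrix $A_1(z_1)$ has the eigenvectors $[1,-\eta]^\TT$ and $[-\eta,1]^\TT$. The eigenvalues are
\[
 t_1=\imath\omega-\eta/4\qquad\text{and}\qquad t_2=-T,
\]
and both have negative real part. Put $D=\diag(t_1,t_2)$, $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\vartheta_1=\operatorname{artanh}\eta$. Then $|\vartheta_1|\le1/(3T)$ and
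\[
 A_1(z_1)=e^{-\vartheta_1J}De^{\vartheta_1J},\qquad
 A_2(z_1)=e^{\vartheta_1J}De^{-\vartheta_1J}.
\]
For $\vartheta\in\mathbb C$ define
\[
 \chi(\vartheta)=\det\Big(I-F\big(e^{-\vartheta J}De^{\vartheta J},\,e^{\vartheta J}De^{-\vartheta J}\big)/\zeta\Big)
 =\det\Big(I-F\big(D,\,e^{2\vartheta J}De^{-2\vartheta J}\big)/\zeta\Big).
\]
The entries of any function of $e^{2\vartheta J}De^{-2\vartheta J}$ are linear combinations of $1$ and $e^{\pm4\vartheta}$. So $\theta\mapsto\chi(\imath\theta)$ is a trigonometric polynomial of degree at most $8m$. It is even, as conjugation with $\diag(1,-1)$ shows. For real $\theta$ the matrix $e^{\imath\theta J}$ is unitary, so both arguments of $F$ are dissipative and $|\chi(\imath\theta)|\le4$. Bernstein's inequality \cite{BE} gives $|\chi^{(k)}(0)|\le4(8m)^k$ for all $k$. As $8m|\vartheta_1|\le1$, the Taylor series yields
\[
 |\chi(\vartheta_1)-\chi(0)|\le4\big(\cosh(8m|\vartheta_1|)-1\big)\le4(8m|\vartheta_1|)^2\le29\,m^2/T^2 .
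\]
Now $\chi(\vartheta_1)=\det X(z_1)$ and $\chi(0)=(1-f(t_1)/\zeta)(1-f(-T)/\zeta)$. With \eqref{eq:step1} we arrive at
\begin{equation}\label{eq:step2}
 |\zeta-f(t_1)|\;|\zeta-f(-T)|\le256\,\eps T+29\,m^2/T^2 .
\end{equation}

\emph{Step 3: two frequencies.}
We have $|2t_1|\le1$ and $-\Real(2t_1)\ge1/(9T)$. Both targets satisfy $1-|\Phi(w)|\ge-\Real(w)/2$ for $|w|\le1$ and $\Real w\le0$. Since $|f(t_1)-\Phi(2t_1)|\le\eps$,
\[
 |\zeta-f(t_1)|\ge\frac1{18T}-\eps\ge\frac1{20T}.
\]
Then \eqref{eq:step2}, \eqref{eq:contra} and the choice of $T$ give
\[
 |\zeta-f(-T)|\le5120\,\eps T^2+580\,m^2/T\le1/5 .
\]
The number $f(-T)$ does not depend on $\omega$. Thus $|\Phi(0)-\Phi(\imath/2)|\le2/5$. But this distance is $2\sin(1/4)>0.49$ for $\exp$ and $2/\sqrt5$ for $R$. So \eqref{eq:contra} is false, which proves the theorem.
\end{proof}

Theorems~\ref{thm:exp} and \ref{thm:low} together determine the cost. For fixed $d\ge2$ and $\eps\to0$, the least number of solves of a stable split scheme with error $\eps$ is $\Theta(\eps^{-1/4})$ for the $1$-stage step. For the exponential it lies between constant multiples of $\eps^{-1/4}$ and $\eps^{-1/4}\log^3(1/\eps)$. The same bounds hold for contractive schemes.

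\section{Solves with the transposed parts}\label{sec:adj}
Step 1 of the last proof needs $F$ to depend holomorphically on the parts. This property is lost if we admit solves with $A_j^\HH$, which reuse the factorizations of the original systems. We show that the lower bound then fails. The definitions of contractivity and error stay the same.

The device is a two-sided smoothing in the manner of Friedrichs \cite{Fr}. For $q\ge1$ put
\[
 U_j=I-(I-\tfrac12A_j)^{-1},\qquad S_j=I-U_j^q,\qquad Z=\sum_{j=1}^dS_j^\HH A_jS_j .
\]
By congruence, $Z$ is dissipative. We have $U_j=\frac12(I-R(\frac12A_j))=-\frac12A_j(I-\frac12A_j)^{-1}$. This shows $\|U_j\|\le\min\{1,\frac12\|A_j\|\}$ and $A_jS_j=-2(U_j+\dots+U_j^q)$. Hence
\begin{equation}\label{eq:Z}
 \|Z\|\le4dq,\qquad \|Z-A\|\le3\cdot2^{-q}\sum_{j=1}^d\|A_j\|^{q+1}
\end{equation}
for all dissipative parts. One product with $Z$ takes $2dq$ solves.

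Let $T_p$ be the Taylor polynomial of $\exp$ of degree $p$. We will use the following result of Sun and Shu \cite{SS}. If $p\equiv3\pmod4$, there is $\lambda_p>0$ such that $\|T_p(Y)\|\le1$ for every real dissipative matrix $Y$ with $\|Y\|\le\lambda_p$. It extends to complex matrices by separating real and imaginary parts.

\begin{thm}\label{thm:adj}
Suppose that solves with $I-\frac12A_j$ and with $I-\frac12A_j^\HH$ are both available.
\begin{enumerate}
\item For $0<\eps\le1/2$ there is a contractive scheme for the target $\exp$ with error at most $\eps$ and $O(d^2\log^2(d/\eps))$ solves.
\item For every $p$ there is a contractive scheme $F$ with finitely many solves such that $F(\tau A_1,\dots,\tau A_d)=e^{\tau A}+O(\tau^{p+1})$ as $\tau\downarrow0$, for all dissipative parts.
\end{enumerate}
\end{thm}
\begin{proof}
For the first statement let $\ell=22dq$. Since $\|e^{tZ}\|\le1$ for $t\ge0$, the integral remainder and \eqref{eq:Z} give
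\[
 \|T_\ell(Z)-e^Z\|\le\frac{(4dq)^{\ell+1}}{(\ell+1)!}\le2^{-\ell-1}\le2^{-q}.
\]
Thus $F=T_\ell(Z)/(1+2^{-q})$ is contractive, and it uses $44d^2q^2$ solves. As $Z$ and $A$ are dissipative, $\|e^Z-e^A\|\le\|Z-A\|$. So the error is at most $(3d+2)2^{-q}$, and we take $q=\lceil\log_2((3d+2)/\eps)\rceil$.

For the second statement we may increase $p$ until $p\equiv3\pmod4$. Take $q=p$ and an integer $k\ge4dp/\lambda_p$. Then $F=T_p(Z/k)^k$ is contractive by \eqref{eq:Z}. For the parts $\tau A_j$ we have $Z=\tau A+O(\tau^{p+1})$, so $F$ has order $p$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined how the cost of stable linear splitting depends on the accuracy when the parts are dissipative and do not commute. The exponent $1/2$ of the classical methods can be lowered to $1/4$ by enlarging the residual factor in the quadrature framework of \cite{BF}. No stable split scheme has a smaller exponent. Transposed solves reduce the cost to a power of $\log(1/\eps)$.

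We have not optimized the constants, and we make no claim about practical efficiency at moderate accuracy. Whether a logarithmic factor is needed for the exponential remains open. The lower bound does not cover methods whose coefficients depend on the data, such as Krylov projections. It also leaves room for schemes that tolerate a spectral radius well above one.

\end{document}
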